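\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{axiom}{Axiom}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}[1]{\mathsf{#1}}

\title{Auditing the Single Transferable Vote:\\
From Generalization Bounds to Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-limiting audit checks a reported election outcome against a sample of
the paper ballots. Blom et al.\ (2021) asked whether the single transferable
vote (STV) can be audited through linear assertions, and conjectured that it is
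inherently hard to audit. We answer the question and prove the conjecture in the
worst-case sense, for every number of seats. Treating the possible counts as a
hypothesis class, we show that an election with $m$ candidates and margin
$\epsilon$ always has sufficient assertions of margin $\epsilon$. Polling
$O(m\log m/\epsilon^2)$ ballots confirms them all, which is optimal up to the
logarithm. These audits cannot be made efficient. Unconditionally, some
elections need superpolynomially many assertions or an assertion of
superpolynomially small margin. And unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
every polynomial-time audit with risk limit $\alpha$ inspects, in expectation,
nearly a $1-\alpha$ fraction of the ballots in some correctly reported election
of constant margin. A trivial audit achieves the fraction $1-\alpha$.
\end{abstract}

\section{Introduction}

Risk-limiting audits are statistical procedures for checking elections
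\citep{stark08}. The auditor inspects some paper ballots, and then either
certifies the reported winners or orders a full hand count. A wrong outcome may
be certified only with a small, prescribed probability. For plurality
elections, the work required is governed by the margin of victory.

The situation is different for the single transferable vote, variants of which
are used in Ireland, Scotland and Australia. An STV count is a long sequence of
dependent decisions. An early round may be almost tied even when the winners
are secure, so an audit has to consider counts that did not take place.
\citet{blom21} left open whether deterministic, order-independent variants of
STV are amenable to risk-limiting audits, and in particular to audits by linear
assertions. They conjectured that STV is inherently hard to audit, meaning that
it is hard to find conditions that imply the outcome and can be checked with a
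reasonable sample.

In this paper, we approach the problem through \emph{representative social
choice} \citep{qiu24}. Its key idea is to regard the feasible combinations of
decisions on many issues, the \emph{candidate space}, as a hypothesis class.
The complexity of this class then controls the sample size, however many issues
there are. We take the issues to be the exponentially many states that a count
could reach, and the candidate space to be the set of complete counts. This
gives audits with nearly optimal sample size. It also locates the difficulty:
the auditor must refute every wrong hypothesis in the class. We show that this
task can encode the refutation of a Boolean formula, even when the margin is
constant. The conjecture was stated informally, and we prove two precise
worst-case forms of it.

\paragraph{Applications} The results concern three kinds of audit.
\begin{itemize}
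\item \emph{Comparison audits}, where each paper ballot is linked to an
electronic record.
\item \emph{Polling audits with records}, where the records are available but
cannot be matched to individual ballots.
\item \emph{Polling audits without records}, as after a manual count, where only
the reported winners are used.
\end{itemize}

\section{Related Work}

\paragraph{Assertion-Based Audits} The SHANGRLA framework \citep{stark20}
reduces an outcome to linear inequalities on the ballots. For one seat, where
STV is instant-runoff voting, RAIRE \citep{raire} and AWAIRE \citep{awaire} rule
out every elimination order with a wrong winner. We use the same plan for any
number of seats. By allowing arbitrary linear assertions, we obtain a guarantee
in terms of the margin of the election.

\paragraph{Audits and Margins for STV} Assertions have been constructed for
restricted classes of multi-seat elections, notably those with a first-round
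winner \citep{blom22,blom25}. \citet{heitz1,heitz2} works with a graph of
plausible counts. Mismatch-based audits \citep{ek25} apply to any rule, but need
linked records and a lower bound on the margin. Computing such bounds for STV is
an active subject \citep{blom26}. To our knowledge, no earlier polling audit for
multi-seat STV has a sample size polynomial in the number of candidates and the
inverse margin.

Manipulating STV with one ballot is NP-hard \citep{bo91}, as is computing its
margin exactly \citep{xia12}. These results leave room for efficient audits,
which need only a crude bound on the margin. We borrow from \citet{bo91} the
idea of one ballot steering many eliminations, and add robustness against
changes to a constant fraction of the ballots.

\paragraph{Sampling and Learning in Social Choice} \citet{qiu24} proves
generalization bounds in terms of the candidate space, and does not treat STV or
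audits. \citet{bd21} predict a single STV winner from
$O(m^2(m+\log(1/\delta))/\epsilon^2)$ ballots with error probability $\delta$,
under a promise that the true margin is at least $\epsilon$. An audit must be
sound without that promise. \citet{dn15} estimate margins by sampling for
several other rules. Our lower bound on assertions adapts the statistical-query
argument for planted constraint satisfaction of \citet{fpv18}.

\section{Problem Settings of STV Audits}

\paragraph{Ballots} There are $m$ candidates, $k<m$ seats, and a known number $n$
of ballots. A ballot ranks a nonempty subset of the candidates. A
\emph{profile} is a probability distribution $P$ on the set $\mathcal B$ of
possible ballots, and an election is identified with its empirical profile. We
write $Pf=\sum_\pi P(\pi)f(\pi)$, and $\TV$ for total variation distance.

\paragraph{The Count} We use the weighted inclusive Gregory method with Droop
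quota $q=(\lfloor n/(k+1)\rfloor+1)/n$. Transfer values are rounded down to
multiples of $1/p$, for an integer $p$ such as $10^5$. Initially all candidates
are \emph{hopeful} and all ballots have weight $1$. A ballot counts, with its
current weight, for its highest-ranked hopeful candidate, and is
\emph{exhausted} if it has none. Each round proceeds as follows.
\begin{itemize}
\item If $k$ candidates are elected, stop. If the elected and hopeful candidates
together number $k$, elect the hopeful ones and stop.
\item Otherwise, if the largest tally $T$ is at least $q$, elect its holder.
Multiply the weights of that candidate's ballots by
$v=\lfloor p(T-q)/T\rfloor/p$.
\item Otherwise, eliminate a candidate with the smallest tally.
\end{itemize}
Elected and eliminated candidates cease to be hopeful. Among tied candidates,
the first in a fixed public order is selected. The set of winners is $\out(P)$.

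\paragraph{Margins} For a set $W$ of $k$ candidates, let
\[
\mar_W(P)=\inf\{\TV(P,Q):\out(Q)\neq W\}.
\]
The \emph{margin} of $P$ is $\mar_{\out(P)}(P)$.

\begin{remark}[On Fractional Changes]\label{rem:frac}
The infimum is over all profiles, with $q$ fixed, so fractions of ballots may be
changed. Margin $\epsilon$ therefore implies that at least $\epsilon n$ whole
ballots must change to alter the outcome. Our lower bounds hold under either
convention. Our upper bounds use the fractional one, which
Theorem~\ref{thm:assert} shows to be exactly the best margin that sufficient
assertions can have.
\end{remark}

\paragraph{Audits} Let $P$ be the profile of the paper ballots, $R$ the reported
profile, and $W=\out(R)$. An audit inspects paper ballots, and then certifies $W$
or orders a hand count. A \emph{polling audit} sees only independent draws from
$P$. We write $\hat P$ for the empirical profile of $s$ such draws.

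\begin{axiom}[Risk Limit $\alpha$]
For every report and all paper ballots with $\out(P)\neq W$, the audit certifies
with probability at most $\alpha$.
\end{axiom}

\paragraph{Assertions} An \emph{assertion} is a condition $Pf>\beta$, where
$f:\mathcal B\to\mathbb R$ and $\beta\in\mathbb R$. Up to an affine rescaling,
these are the assertions of SHANGRLA. The \emph{margin of an assertion} is the
distance in $\TV$ from $R$ to the set of profiles that violate it. An assertion
of margin $\gamma$ is falsified by changing $\lceil\gamma n\rceil$ ballots, so
confirming it by uniform sampling takes $\Omega(\min\{n,1/\gamma\})$ draws, even
with linked records.

\begin{axiom}[Sufficiency]
A set of assertions is \emph{sufficient} if $R$ satisfies all of them and every
profile that satisfies all of them has outcome $W$.
\end{axiom}

\section{Summary of Key Results}

\paragraph{Generalization Bounds (Section~\ref{sec:upper})} Every STV election
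of margin $\epsilon$ has sufficient assertions of margin at least $\epsilon$.
For fixed precision and risk limit, polling $O(m\log m/\epsilon^2)$ ballots
confirms all of them (Theorem~\ref{thm:assert}). Without any records,
$O(m^2/\epsilon^2)$ ballots suffice (Theorem~\ref{thm:norecords}).

\paragraph{Near-Optimality (Section~\ref{sec:samples})} Polling audits need
$\Omega(m/\epsilon^2)$ ballots in the worst case, even with complete and correct
records (Theorem~\ref{thm:samples}).

\paragraph{Audit Impossibilities (Sections~\ref{sec:weak}, \ref{sec:strong})}
No polynomial in $m$ and $1/\epsilon$ bounds both the number of assertions and
their inverse margins (Theorem~\ref{thm:weak}). Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time audit of any kind
significantly improves on the trivial audit for all elections of constant margin
(Theorem~\ref{thm:strong}).

\medskip
Section~\ref{sec:upper} combines standard tools once the candidate space has
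been identified. The main new tool is the \emph{switch election} of
Section~\ref{sec:switch}, from which all three lower bounds follow.

\section{Generalization Bounds for Audits}\label{sec:upper}

\subsection{The Candidate Space of Counts}

\begin{definition}[Transcript]
The \emph{transcript} of a count lists, for each round, the candidate removed,
whether that candidate was elected or eliminated, and the transfer value if any.
Let $\Sigma$ be the set of transcripts of all profiles. For $\sigma\in\Sigma$,
let $K_\sigma$ be the set of profiles with transcript $\sigma$.
\end{definition}

Transfer values make STV nonlinear in the profile. Recording them in the
transcript restores linearity.

\begin{lemma}[Linearity Within a Transcript]\label{lem:cells}
We have $|\Sigma|\le m!\,2^mp^k$. For each $\sigma\in\Sigma$ there is a space
$V_\sigma$ of functions on $\mathcal B$, containing the constants and of
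dimension at most $m^2$, such that $K_\sigma$ is defined by finitely many
conditions $P\phi\ge0$ or $P\phi>0$ with $\phi\in V_\sigma$.
\end{lemma}

Each of these conditions may be almost satisfied by $R$ even when $K_\sigma$ is
far from $R$. The next lemma combines them into one bounded function that
witnesses the whole distance.

\begin{lemma}[Truncated Separation]\label{lem:sep}
Let $V$ be a space of functions on $\mathcal B$ containing the constants, and put
$\mathcal H(V)=\{\min(1,g):g\in V,\ g\ge0\}$. Let $K$ be a nonempty set of
profiles defined by finitely many conditions $Q\phi\ge0$ or $Q\phi>0$ with
$\phi\in V$. Then every profile $P$ satisfies
\[
\inf_{Q\in K}\TV(P,Q)=\max_{h\in\mathcal H(V)}\Big(Ph-\sup_{Q\in K}Qh\Big).
\]
\end{lemma}

\subsection{Audits With Records}

\begin{theorem}[Optimal Assertions for STV]\label{thm:assert}
Let $R$ have margin $\epsilon>0$.
\begin{enumerate}
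\item There is a sufficient set of at most $m!\,2^mp^k$ assertions, each of
margin at least $\epsilon$. Every finite sufficient set contains an assertion of
margin at most $\epsilon$.
\item There is a polling audit with risk limit $\alpha$ that draws
\[
s=\left\lceil\frac{8}{\epsilon^2}\ln\frac{m!\,2^mp^k}{\alpha}\right\rceil
=O\!\left(\frac{m\log m+k\log p+\log(1/\alpha)}{\epsilon^2}\right)
\]
ballots and certifies with probability at least $1-\alpha$ whenever
$\TV(P,R)\le\epsilon/4$.
\end{enumerate}
\end{theorem}

Thus STV is amenable to assertion-based audits as far as sample size is
concerned, with no restriction on the number of seats or the course of the
count.

\subsection{Audits Without Records}

When $R$ is unavailable, the separating functions must be chosen after seeing
the sample. A bound on their VC dimension prevents overfitting.

\begin{theorem}[Generalization of the Margin]\label{thm:norecords}
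There is an absolute constant $C$ such that, with
\[
\xi=C\sqrt{\frac{m^2+k\log p+\log(1/\alpha)}{s}},
\]
every profile $P$ satisfies
$\Pr\big[\,|\mar_W(\hat P)-\mar_W(P)|\le\xi\text{ for all }W\big]\ge1-\alpha$.
Hence the audit that certifies $W$ when $\mar_W(\hat P)>\xi$ has risk limit
$\alpha$. It certifies with probability at least $1-\alpha$ whenever
$\mar_W(P)>2\xi$.
\end{theorem}

\section{Impossibility of Efficient Audits}\label{sec:lower}

\subsection{Switch Elections}\label{sec:switch}

Consider Boolean variables $x_1,\dots,x_N$, and write $\cn y_i^v$ for the literal
``$x_i=v$''. A \emph{clause} is a nonempty list $\ell$ of literals on distinct
variables, in increasing order of index. It is \emph{violated} by
$x\in\{0,1\}^N$ if none of its literals is true. For a distribution $\nu$ on
clauses, let $\viol_\nu(x)$ be the probability of a violated clause. We call
$\nu$ \emph{$\Delta$-spread}, for $\Delta\ge1$, if each variable occurs with
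probability at most $\Delta/N$.

\begin{definition}[Switch Election]\label{def:switch}
Let $\nu$ be $\Delta$-spread with rational probabilities, let $\tau\in[0,1]$ be
rational, and let $M\ge N\ge200\Delta k$. Choose an integer $u\ge2N+1$ that makes
every number in the table an integer, where
\[
t_i=10u+2i,\qquad U=Mu/k.
\]
The election $\mathcal E(\nu,\tau)$ has the following ballots.
\begin{center}
\begin{tabular}{lll}
\toprule
Group & Number & Ballot\\
\midrule
Switch $i\in[N]$ & $t_i$ & $(\cn g_i,\cn y_i^0)$\\
 & $t_i$ & $(\cn y_i^0,\cn y_i^1)$\\
 & $t_i+1$ & $(\cn y_i^1)$\\[3pt]
Dam $j\in[M]$ & $12u$ & $(\cn d_j)$\\
 & $u\,\nu(\ell)$ for each $\ell$ & $(\cn d_j,\ell,\cn s_j)$, a \emph{clause ballot}\\[3pt]
Sentinel $j\in[M]$ & $15u$ & $(\cn s_j)$\\[3pt]
Holder $j\in[M]$ & $(15+\tau)u+2-u/k$ & $(\cn h_j)$\\
 & $u/k$ & $(\cn h_j,\cn s_1,\dots,\cn s_M,\cn b)$, a \emph{long ballot}\\[3pt]
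Rivals & $3U/4$ & $(\cn a)$\\
 & $U/2$ & $(\cn b,\cn a)$\\[3pt]
Safe seat $j\in[k-1]$ & $2U$ & $(\cn w_j)$\\
\bottomrule
\end{tabular}
\end{center}
The candidates $\cn g_i$ come first in the tie-breaking order. There are
$3N+3M+k+1$ candidates, and further candidates named on no ballot may be added.
\end{definition}

In switch elections we measure tallies in ballots. The table gives
\begin{equation}\label{eq:sizes}
t_i+1\le11u,\qquad U\ge200u,\qquad 43Mu\le n\le80Mu,
\end{equation}
and $n$ does not depend on $\nu$.

\begin{remark}[How the Count Runs]
Each switch leaves one literal standing, which defines an assignment. The dams
are eliminated next, and the ballots of violated clauses reach the sentinels. If
few arrive, all sentinels fall before the holders, and the long ballots carry
$\cn b$ past $\cn a$. If many arrive, the holders fall first. A single surviving
sentinel then keeps all long ballots from $\cn b$, who is eliminated in favor of
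$\cn a$. This second outcome is robust, because preventing it requires removing
every sentinel while many holders remain.
\end{remark}

\begin{lemma}[Fragility]\label{lem:fragile}
Suppose $\viol_\nu(x)\le\tau$ for some $x$. Let $\pi_x$ be the ballot that lists
the $\cn g_i$ with $x_i=1$ in increasing order of $i$, followed by $\cn a$. If
any one ballot of $\mathcal E(\nu,\tau)$ outside the switch groups is replaced by
$\pi_x$, then $\cn a$ is not elected.
\end{lemma}

\begin{lemma}[Robustness]\label{lem:robust}
Suppose $\viol_\nu(x)\ge\tau+\eta$ for all $x$, where $\eta>0$ and $u\ge8/\eta$.
Then $\mathcal E(\nu,\tau)$ elects $\{\cn a,\cn w_1,\dots,\cn w_{k-1}\}$ with
margin at least
\[
\min\left\{\frac{\eta N}{1280\,\Delta M},\ \frac1{1600\,k}\right\}.
\]
\end{lemma}

\subsection{A Lower Bound on the Sample Size}\label{sec:samples}

\begin{theorem}[Polling Lower Bound]\label{thm:samples}
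There are absolute constants $c,C>0$ with the following property. For all
$k\ge1$, $m\ge Ck$ and $0<\epsilon\le c/k$, there is a reported election $R$ of
margin at least $\epsilon$ on which every polling audit with risk limit $1/4$
needs at least $cm/\epsilon^2$ draws to certify with probability $3/4$ when
$P=R$.
\end{theorem}

For fixed precision and risk limit, Theorem~\ref{thm:assert} is therefore optimal
up to a factor $O(\log m)$.

\subsection{Weak Audit Impossibility}\label{sec:weak}

Our first form of the conjecture concerns assertions only. It needs no
complexity assumption, and the auditor may know the margin.

\begin{theorem}[Weak Audit Impossibility]\label{thm:weak}
Let $k,r\ge1$ and $N\ge\max\{200rk,30r^2\}$. There is an election with $k$ seats,
$m=6N+k+1$ candidates, and margin at least
\[
\min\left\{\frac{2^{-r}}{1280\,r},\ \frac1{1600\,k}\right\},
\]
for which every sufficient set of assertions either has at least
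$e^{\sqrt N/6}$ members or contains an assertion of margin less than $N^{-r/4}$.
This holds even if sufficiency is required only among elections of $n$ whole
ballots.
\end{theorem}

\begin{remark}
Fix $k$. With $r=\lfloor\log_2N\rfloor$, the election has margin
$\Omega(1/(m\log m))$. Yet it needs $e^{\Omega(\sqrt m)}$ assertions, or one of
margin $m^{-\Omega(\log m)}$. With $r$ a large constant, the election has
constant margin, and any polynomial-size sufficient set contains an assertion
whose margin is below a prescribed power of $1/m$.
\end{remark}

\subsection{Strong Audit Impossibility}\label{sec:strong}

We now allow any audit. It receives the $n$ records, each linked to its paper
ballot, and may inspect ballots adaptively. Its \emph{cost} is the number of
distinct ballots inspected if it certifies, and $n$ if it orders a hand count.
An election is \emph{error-free} if every record matches its ballot.

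The \emph{trivial audit} certifies blindly with probability $\alpha$ and
otherwise orders a hand count. Its expected cost is $(1-\alpha)n$. With unlimited
computation one can do much better, as in a mismatch-based audit: compute the
margin $\epsilon$, draw $\lceil\ln(1/\alpha)/\epsilon\rceil$ ballots, and certify
if all match their records.

\begin{theorem}[Strong Audit Impossibility]\label{thm:strong}
For every $k\ge1$ and $\zeta\in(0,1)$ there is $\epsilon>0$ such that the
following holds for every fixed $\alpha\in(0,1)$. Suppose a randomized audit for
$k$-seat STV has risk limit $\alpha$, runs in time polynomial in $n$ and $m$, and
has expected cost at most $(1-\alpha-\zeta)n$ on every error-free election of
margin at least $\epsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The proof also shows that it is NP-hard to distinguish elections of margin at
least $\epsilon$ from elections whose outcome can be changed by one ballot. So
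the margin bounds that mismatch-based audits require cannot be computed
efficiently in general, even very roughly.

\section{Conclusion}

We have shown that STV can always be audited with a sample size governed by its
margin, and that in the worst case this cannot be done with few assertions or in
polynomial time.

\paragraph{Implications for Election Audits} An efficient method with a
guarantee on its sample size must use some property of the election beyond its
margin, such as a small number of plausible counts. No candidate reaches the
quota in a switch election, so changing the treatment of surpluses does not
remove the obstruction. The lower bounds include $k=1$. The practical success of
instant-runoff audits thus rests on the size and structure of real contests.

\paragraph{Limitations and Future Directions} Our hard elections have many
candidates and many exhausted ballots. They do not show that any real election
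is hard to audit, and we have not optimized constants. The upper bounds use the
fractional margin of Remark~\ref{rem:frac} and a fixed quota. We do not treat
Meek's method or random transfers. A factor $\log m$ remains between
Theorems~\ref{thm:assert} and~\ref{thm:samples}, and a factor $m$ between
Theorems~\ref{thm:norecords} and~\ref{thm:samples}.

\paragraph{Broader Impact Statement} The lower bounds concern the cost of
audits. They cast no doubt on the risk limit of any existing method, or on any
outcome it has certified.

\appendix

\section{Additional Background}

Besides linear programming duality and Hoeffding's inequality, we use the
following published results.

\paragraph{VC Theory} See \citet[Chapters 3 and 4]{ab99}. If $V$ is a
$d$-dimensional space of functions, the sets $\{g>0\}$ with $g\in V$ have VC
dimension at most $d$. They induce at most $(eJ/d)^d$ subsets on any $J\ge d$
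points. For a family $\mathcal A$ of VC dimension at most $J$, with probability
at least $1-\alpha$,
\[
\sup_{A\in\mathcal A}|\hat P(A)-P(A)|
=O\Big(\sqrt{(J+\log(1/\alpha))/s}\Big).
\]

\paragraph{Hypercontractivity} If $F:\{0,1\}^N\to\mathbb R$ has degree at most
$r$ and $\lambda\ge2$, then $\|F\|_\lambda\le(\lambda-1)^{r/2}\|F\|_2$ under the
uniform measure \citep[Theorem 9.21]{od14}.

\paragraph{Gap Satisfiability} Consider 3-CNF formulas in which each clause has
three distinct variables and each variable occurs in exactly five clauses. There
is $\eta_0>0$ such that it is NP-hard to distinguish satisfiable formulas from
those in which every assignment violates at least an $\eta_0$ fraction of the
clauses \citep[Proposition 2.1.2]{feige98}.

\section{Proofs of the Generalization Bounds}

\subsection{Proof of Lemma~\ref{lem:cells}}

\begin{proof}
Extend a transcript to an ordering of all candidates by appending the remaining
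ones, marked as eliminated. The stopping rule recovers the transcript from this
extension. There are at most $m!$ orderings, $2^m$ markings, and $p^k$ choices of
transfer values.

Fix $\sigma$. Let $\phi_{t,c}(\pi)$ be the weight with which ballot $\pi$ counts
for $c$ in round $t$, if the earlier rounds follow $\sigma$. This function does
not depend on the profile. By induction on the round, $P\in K_\sigma$ if and only
if each decision in $\sigma$ is the one that the rule takes on the tallies
$P\phi_{t,c}$. This is a conjunction of weak or strict comparisons between two
tallies, comparisons between a tally and $q$, and conditions
\[
(1-v)\,P\phi_{t,c}\ \ge\ q\ >\ (1-v-1/p)\,P\phi_{t,c}
\]
for the recorded transfer values $v$. Let $V_\sigma$ be spanned by the constant
$1$ and the at most $m(m-1)$ functions $\phi_{t,c}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

\begin{proof}
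Since $K$ is nonempty, its closure is the polytope
$\bar K=\{Q:Q\phi_i\ge0\text{ for all }i\}$ obtained by making every inequality
weak. We have $\TV(P,Q)=\max_f(Pf-Qf)$ over $f:\mathcal B\to[0,1]$. The minimax
theorem gives
\[
\inf_{Q\in K}\TV(P,Q)=\max_{f:\mathcal B\to[0,1]}\Big(Pf-\max_{Q\in\bar K}Qf\Big).
\]
Members of $\mathcal H(V)$ take values in $[0,1]$, so it remains to show that one
of them attains this maximum. Let $f$ be optimal and put
$\beta=\max_{Q\in\bar K}Qf$. By duality there are $z_i\ge0$ with
$f+\sum_iz_i\phi_i\le\beta$ at every ballot. Put $g=\beta-\sum_iz_i\phi_i$ and
$h=\min(1,g)$. Then $g\ge f\ge0$, so $h\in\mathcal H(V)$ and $Ph\ge Pf$. For
$Q\in\bar K$ we have $Qh\le Qg\le\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assert}}

\begin{proof}
Call $\sigma\in\Sigma$ \emph{wrong} if its winners differ from $W$. For wrong
$\sigma$, the set $K_\sigma$ is at distance at least $\epsilon$ from $R$.
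Lemmas~\ref{lem:cells} and~\ref{lem:sep} give $h_\sigma:\mathcal B\to[0,1]$ with
\begin{equation}\label{eq:witness}
Qh_\sigma\le Rh_\sigma-\epsilon\qquad\text{for all }Q\in K_\sigma.
\end{equation}
Take the assertions $Ph_\sigma>Rh_\sigma-\epsilon$, one for each wrong $\sigma$.
They are sufficient by \eqref{eq:witness}. Each has margin at least $\epsilon$,
since $|Ph_\sigma-Rh_\sigma|\le\TV(P,R)$. Conversely, in any sufficient set, a
profile $Q$ with $\out(Q)\ne W$ violates some assertion, whose margin is then at
most $\TV(R,Q)$. Taking the infimum over $Q$ proves the first part.

For the second part, certify if $\hat Ph_\sigma\ge Rh_\sigma-\epsilon/2$ for all
wrong $\sigma$. If $\out(P)\ne W$, apply \eqref{eq:witness} and Hoeffding's
inequality to the transcript of $P$. The audit certifies with probability at most
$e^{-s\epsilon^2/2}\le\alpha$. If $\TV(P,R)\le\epsilon/4$, each test fails with
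probability at most $e^{-s\epsilon^2/8}\le\alpha/|\Sigma|$, and a union bound
completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norecords}}

\begin{proof}
Let $\mathcal A$ consist of the sets $\{g>0\}$ with $g\in V_\sigma$ for some
$\sigma\in\Sigma$. If $\mathcal A$ shatters $J\ge m^2$ ballots, then
$2^J\le|\Sigma|(eJ/m^2)^{m^2}$. Hence its VC dimension is
$O(m^2+\log|\Sigma|)=O(m^2+k\log p)$. For a suitable $C$, with probability at
least $1-\alpha$ we have $|\hat P(A)-P(A)|\le\xi$ for all $A\in\mathcal A$.

Every $h=\min(1,g)\in\mathcal H(V_\sigma)$ satisfies
$h=\int_0^1\mathbf 1_{\{g-t>0\}}\,dt$, where $g-t\in V_\sigma$. So
$|\hat Ph-Ph|\le\xi$ on the same event. By Lemma~\ref{lem:sep}, the distances
from $P$ and from $\hat P$ to each $K_\sigma$ differ by at most $\xi$. The
quantity $\mar_W$ is the minimum of these distances over transcripts whose
winners differ from $W$, which proves the bound. The claims about the audit
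follow because $\mar_W(P)=0$ when $\out(P)\ne W$.
\end{proof}

\section{Proofs of the Impossibility Results}

We first record how often each candidate of a switch election is named. A
literal is named on at most $22u+Mu\Delta/N\le22u+U/200$ ballots. A sentinel is
named on $U+16u$ ballots. Each $\cn g_i$, dam and holder is named on at most
$17u$ ballots. By \eqref{eq:sizes},
\begin{equation}\label{eq:named}
\text{every candidate other than $\cn a$, $\cn b$ and the $\cn w_j$ is named on
at most $1.08\,U$ ballots.}
\end{equation}
No candidate is named on more than $2U$ ballots, while the quota exceeds
$43Mu/(k+1)>21U$. Thus nobody reaches the quota, even after ballots of total
weight $U$ are changed. All counts below consist of eliminations until $k$
candidates remain. In such a count, a hopeful candidate's tally never decreases,
and neither does the minimum tally.

\subsection{Proof of Lemma~\ref{lem:fragile}}

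\begin{proof}
Candidates named on no ballot are eliminated first. We claim that the switches
are then resolved in the order $1,\dots,N$, and that switch $i$ leaves only
$\cn y_i^{x_i}$, with tally at least $20u$. Suppose this holds for the switches
before $i$. Every hopeful candidate outside switch $i$ then has at least $t_i+2$
votes, and $\pi_x$ counts for $\cn g_i$ exactly when $x_i=1$.
\begin{itemize}
\item If $x_i=0$, then $\cn g_i$ and $\cn y_i^0$ tie at $t_i$, and $\cn g_i$ is
eliminated. This raises $\cn y_i^0$ to $2t_i$. Next $\cn y_i^1$ is eliminated
with $t_i+1$ votes.
\item If $x_i=1$, then $\cn y_i^0$ alone has $t_i$ votes and is eliminated. This
raises $\cn y_i^1$ to $2t_i+1$. Next $\cn g_i$ is eliminated with $t_i+1$ votes,
and $\pi_x$ moves on.
\end{itemize}
This proves the claim.

The dams have at most $13u$ votes, and all other hopeful candidates have at
least $15u-1$. So the dams are eliminated next. A clause ballot reaches its
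sentinel exactly when $x$ violates its clause. Each sentinel now has at most
$(15+\tau)u$ votes. Each holder has between $(15+\tau)u+1$ and $17u$, and
everyone else has at least $20u$. Hence all sentinels are eliminated, and their
ballots are exhausted. Then all holders are eliminated, and the long ballots
reach $\cn b$.

Now $\cn b$ and each $\cn w_j$ have at least $3U/2-1$ votes. As long as $\cn b$
is hopeful, $\cn a$ has at most $3U/4+1$. One of these $k+1$ candidates must be
eliminated, and the first is $\cn a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:robust}}

\begin{proof}
Put
\[
L=\min\left\{\frac{\eta Nu}{16\Delta},\ \frac U{20}\right\}.
\]
Remove ballots of total weight at most $L$, and add arbitrary ballots of the same
total weight. Fractions are allowed. We show that the winners are
$\cn a,\cn w_1,\dots,\cn w_{k-1}$. Since $n\le80Mu$, this gives the stated
margin. Note that $L/u\le M/16$.

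\medskip\noindent\emph{Claim: in every round in which $\cn b$ is hopeful, some
sentinel is hopeful.}

Suppose instead that the last hopeful sentinel is eliminated in a round $t^*$ in
which $\cn b$ is hopeful. Let $\theta$ be its tally, which is the minimum in that
round. No long ballot has reached $\cn b$, so
\begin{equation}\label{eq:theta}
\theta\le U/2+L.
\end{equation}
A sentinel eliminated with fewer than $14u$ votes has had more than $u$ of its
own ballots removed. This happens to at most $L/u<M$ sentinels. Hence the minimum
tally reaches $14u$ by round $t^*$. Let $t'\le t''\le t^*$ be the first rounds in
which it is at least $12u$ and at least $14u$, respectively.

\emph{Most switches are resolved by round $t'$.} A dam eliminated before $t'$
has had more than $u$ of its $13u$ ballots removed. There are at most $L/u$ such
dams, so clause ballots of weight at most $L$ have left their dams. Call a
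variable $i$ \emph{open} if both its literals are hopeful in round $t'$. In that
case $\cn y_i^1$ holds at most $11u$ switch ballots, so it holds weight at least
$u$ in added ballots and clause ballots. There are therefore at most $2L/u$ open
variables.

Choose $x$ so that $\cn y_i^{1-x_i}$ is eliminated before $t'$ for every $i$ that
is not open. If a clause is violated by $x$ and has no open variable, then all
its literals are eliminated before $t'$. Under $\nu$, such clauses have
probability at least
\begin{equation}\label{eq:free}
\tau+\eta-\frac{2L}u\cdot\frac\Delta N\ \ge\ \tau+\frac{7\eta}8.
\end{equation}

\emph{Some sentinel is strong in round $t''$.} A dam that is hopeful in round
$t''$ holds added weight at least $u$, so there are at most $L/u$ of them. At
most $L/u$ sentinels have been eliminated. Thus for at least $M/2$ indices $j$,
the dam $\cn d_j$ is eliminated and $\cn s_j$ is hopeful. For one such $j$, the
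removed ballots beginning with $\cn d_j$ or $\cn s_j$ weigh at most
$2L/M\le\eta u/8$. By \eqref{eq:free}, this sentinel has tally at least
$(15+\tau+3\eta/4)u$. It is eliminated in one of the rounds $t'',\dots,t^*$, so
\[
\theta\ge(15+\tau+3\eta/4)\,u.
\]

\emph{Most holders are gone by round $t^*$.} A holder that is hopeful in round
$t^*$ has tally at least $\theta$. It therefore holds added weight at least
$3\eta u/4-2\ge\eta u/2$. There are at most $2L/(\eta u)\le M/8$ such holders.
The remaining long ballots of all other holders count for the last sentinel. So
$\theta\ge7U/8-L$. This contradicts \eqref{eq:theta}, as $L\le U/20$, and proves
the claim.

\medskip
By the claim, $\cn b$ has at most $U/2+L$ votes while it is hopeful. This is less
than $3U/4-L$, so neither $\cn a$ nor any $\cn w_j$ is eliminated before
$\cn b$. Once $\cn b$ is eliminated, each of these $k$ candidates has at least
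$5U/4-L\ge1.2\,U$ votes. By \eqref{eq:named}, everyone else has at most
$1.08\,U+L\le1.13\,U$. Hence these $k$ candidates are the winners.
\end{proof}

\subsection{Planted Clauses}\label{app:planted}

The next two proofs share a construction. Take $M=N$. Let $\nu$ be uniform on the
$2^r\binom Nr$ clauses of length $r$. It is $r$-spread, and
$\viol_\nu(x)=2^{-r}$ for every $x$. For a clause $\ell=(\cn y_i^{v_i})_{i\in S}$,
define
\[
\chi_x(\ell)=(-1)^{|\{i\in S:\,x_i=v_i\}|}=(-1)^r\prod_{i\in S}(-1)^{x_i+v_i}.
\]
Fix a rational $\rho\in(0,1]$, and put
\[
\nu_x=(1-\rho\chi_x)\,\nu,\qquad \eta=\rho\,2^{-r},\qquad \tau=2^{-r}-\eta.
\]
For each $S$, the sign $\chi_x$ averages to zero over the values $(v_i)$. So
$\nu_x$ is an $r$-spread distribution. Clauses violated by $x$ have $\chi_x=1$,
so $\viol_{\nu_x}(x)=\tau$.

Choose one value $u\ge8/\eta$ that is admissible for $\nu$ and all $\nu_x$. It
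can be taken arbitrarily large. Let $R$ be the profile of $\mathcal E(\nu,\tau)$,
and $Q_x$ that of $\mathcal E(\nu_x,\tau)$. Obtain $P_x$ from $Q_x$ by replacing
one ballot $(\cn a)$ with $\pi_x$. These elections all have $n$ whole ballots,
and $\TV(P_x,Q_x)\le1/n$. Lemmas~\ref{lem:fragile} and~\ref{lem:robust} show that
$\out(P_x)\ne\out(R)$ for every $x$, and that $R$ has margin at least
\begin{equation}\label{eq:plantedmargin}
\min\left\{\frac{\eta}{1280\,r},\ \frac1{1600\,k}\right\}.
\end{equation}
Clause ballots form a fraction $\mu=Mu/n\le1/43$ of $R$. The ratio $Q_x/R$ equals
$1-\rho\chi_x(\ell)$ on a ballot with clause $\ell$, and $1$ on the other ballots
in the support of $R$.

\subsection{Proof of Theorem~\ref{thm:samples}}

\begin{proof}
Use Appendix~\ref{app:planted} with $r=2$ and $N=\lfloor(m-k-1)/6\rfloor$, adding
unnamed candidates to reach $m$. Choose a rational
$\eta\in[2560\epsilon,5120\epsilon]$ and put $\rho=4\eta$. For large $C$ and
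small $c$, we have $N\ge400k$ and $\rho\le1$, and the margin
\eqref{eq:plantedmargin} is at least $\epsilon$. Take $u$ so large that
$n\ge N/\eta^2$. We show by the usual second-moment method that
$s\le N/(10\eta^2)$ draws are not enough.

Let $x,x'$ be independent and uniform. Put $z_i=(-1)^{x_i+x_i'}$ and
$Z=\sum_iz_i$. Since $Z^2\le N^2$,
\[
\E_\nu[\chi_x\chi_{x'}]=\frac{Z^2-N}{N(N-1)}\le\frac{Z^2}{N^2}.
\]
Let $\bar Q=\E_xQ_x^{\otimes s}$. Using $\mu\rho^2\le\eta^2$, we get
\[
\E_{R^{\otimes s}}\Big[\big(\bar Q/R^{\otimes s}\big)^2\Big]
=\E_{x,x'}\big(1+\mu\rho^2\,\E_\nu[\chi_x\chi_{x'}]\big)^s
\le\E\exp\Big(\frac{Z^2}{10N}\Big).
\]
If $G$ is an independent standard normal variable, the right side equals
$\E\exp(GZ/\sqrt{5N})$. By $\cosh t\le e^{t^2/2}$, this is at most
$\E e^{G^2/10}=\sqrt{5/4}<1.12$. Cauchy--Schwarz now gives
$\TV(\bar Q,R^{\otimes s})\le\frac12\sqrt{0.12}<0.18$. Replacing $Q_x$ with $P_x$
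adds at most $s/n\le0.1$.

The audit certifies with probability at most $1/4$ under each $P_x$. So it
certifies with probability at most $0.25+0.28<3/4$ under $R$. Finally,
$N/(10\eta^2)=\Omega(m/\epsilon^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Use Appendix~\ref{app:planted} with $\rho=1$. Then \eqref{eq:plantedmargin} is the
stated margin. Put $\gamma=N^{-r/4}$, and take $u$ so large that $n\ge2/\gamma$.
Each $P_x$ violates some member of any sufficient set. It is therefore enough to
show that an assertion of margin at least $\gamma$ is violated by $P_x$ for at
most an $e^{-\sqrt N/6}$ fraction of all $x$.

Fix such an assertion, and assume that some profile violates it. Apply
Lemma~\ref{lem:sep} to the set of violating profiles. We obtain
$h:\mathcal B\to[0,1]$ with $Rh-Qh\ge\gamma$ for every violating $Q$. Let
$\bar h(\ell)$ be the average of $h(\cn d_j,\ell,\cn s_j)$ over $j\in[M]$, and put
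$F(x)=\E_\nu[\bar h\chi_x]$. If $P_x$ violates the assertion, then
\[
\gamma\le Rh-P_xh\le\frac1n+Rh-Q_xh=\frac1n+\mu F(x),
\]
and so $F(x)\ge\gamma$.

By the formula for $\chi_x$,
\[
F(x)=\binom Nr^{-1}\sum_{|S|=r}a_S\prod_{i\in S}(-1)^{x_i},
\qquad\text{where }|a_S|\le1.
\]
Thus $F$ has degree at most $r$, and
$\|F\|_2\le\binom Nr^{-1/2}\le(r/N)^{r/2}$. Let $\lambda=\sqrt N/(er)$, which is
at least $2$ because $N\ge30r^2$. Markov's inequality and hypercontractivity give
\[
\Pr_x[F(x)\ge\gamma]
\le\left(\frac{(\lambda r/N)^{r/2}}{\gamma}\right)^{\lambda}
=\left(\frac{\lambda r}{\sqrt N}\right)^{r\lambda/2}
=e^{-\sqrt N/(2e)}\le e^{-\sqrt N/6}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
We use the audit to solve gap satisfiability. Take a formula with $N$ variables.
By passing to disjoint copies, assume $N\ge600k$. Let $\nu$ be uniform on its
$5N/3$ clauses, so that $\nu$ is $3$-spread. Form $\mathcal E(\nu,0)$ with
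$M=\lceil2/\zeta\rceil N$. Let $u$ be the least multiple of $4k\cdot5N/3$ that is
at least $\max\{2N+1,8/\eta_0\}$. This election has polynomial size. Put
\[
\epsilon=\min\left\{\frac{\eta_0}{3840\lceil2/\zeta\rceil},\ \frac1{1600\,k}\right\}.
\]
First count the election. If $\cn a$ loses, Lemma~\ref{lem:robust} shows that we
are in the satisfiable case, and we stop. Otherwise run the audit with this
election as both the records and the paper ballots. Let $A_j$ be the event that
it certifies without inspecting ballot $j$, and define
\[
Y=1-\frac{\text{cost}}n=\frac1n\sum_{j=1}^n\mathbf 1_{A_j}.
\]

Suppose every assignment violates at least an $\eta_0$ fraction of the clauses.
By Lemma~\ref{lem:robust}, the margin is at least $\epsilon$. The assumed bound
on the cost gives $\E Y\ge\alpha+\zeta$.

Suppose instead that $x$ satisfies the formula. Let $j$ be a ballot outside the
switch groups. Keep the same records, but replace paper ballot $j$ with $\pi_x$.
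By Lemma~\ref{lem:fragile}, the reported outcome is now wrong, so the audit
certifies with probability at most $\alpha$. With the same random choices, the
two runs agree until ballot $j$ is inspected. Hence $\Pr[A_j]\le\alpha$ in the
error-free run too. Switch ballots make up at most a fraction
$33N/(43M)\le\zeta/2$ of all ballots. It follows that $\E Y\le\alpha+\zeta/2$.

Since $Y\in[0,1]$, averaging $O(1/\zeta^2)$ independent simulations separates the
two cases with probability at least $2/3$. Each simulation takes polynomial
time, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
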